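# Two parents suffice against tips inflation: a feedback policy for synchronous DAG-based ledgers with a verifiable lottery

Claude

*Autonomous unpublished manuscript*

**Abstract.** When honest nodes hold a fraction $p$ of the writing power, the Tips Inflation Attack destabilises uniform tip selection with $k$ parents unless $pk>1$. We show that the number of parents need not depend on $p$. We assume that writing access is granted by lottery tickets with a verifiable timestamp and random label. We also assume that honest nodes stay online with synchronised clocks, and know the ticket rate $\lambda$, a delay bound $h$ and a lower bound on $p$. For every $p>0$ we give a two-parent policy under which, against any adversary, each honest block is approved by all honest blocks issued after a delay of order $(h+1/\lambda)\log(2+\lambda h)$, with an exponential tail. The expected number of unapproved blocks that the policy treats as possibly honest is $O(1+\lambda h)$. The constants are $e^{O(1/p)}$ with two parents and $O(p^{-12})$ with three. A lower bound shows that, for fixed $p$ and large $\lambda h$, the order of the delay is optimal.

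## I. Introduction

Ledgers based on a Directed Acyclic Graph (DAG) let many participants write at once, and rely on each of them to approve the work of the others. A participant that does not cooperate leaves its share of this task to the honest nodes. The basic liveness question is how much of this behaviour a ledger can absorb when each block has room for only a few references.

Ferraro, Penzkofer, King and Shorten [2] studied this question for the Tangle [1] through the *Tips Inflation Attack*. In a fluid model with honest fraction $p$ and $k$ parents per block, they obtained the stability condition $pk>1$ and designed a controller that raises $k$ when the tip pool grows. Camargo et al. [3] found the same threshold in a stochastic model. They showed that letting tips expire bounds the pool at the cost of orphaned blocks, and they noted that tip selection cannot be enforced. Tangle 2.0 [4] also answers the attack with more references. In this line of work, keeping every honest block costs more than $1/p$ parents per block.

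Here we apply feedback to a different quantity. Nodes keep $k$ fixed and measure, for every block, how far it is from having done its share. Honest nodes may disagree on this measurement, but only by one unit, and this accuracy is enough to enforce tip selection without an honest majority.

Our model is synchronous, honest nodes are always online, and tickets come from an ideal verifiable lottery. In it we prove the following.

- For every known $p>0$, two parents per block suffice to confirm every honest block. At high load the confirmation time is $O(h\log\lambda h)$, with a constant exponential in $1/p$. The adversary may choose arbitrary parents, withhold blocks, equivocate, schedule deliveries within the delay bound, and know all future tickets.
- With three parents, the constant is polynomial in $1/p$.
- Every $k$-parent policy needs time at least $h\max\{\log_k(p\lambda h),\,1/(4pk)\}-O(h)$ when $p\lambda h\ge2$. The order in $\lambda h$ is therefore optimal, and polynomial growth in $1/p$ is unavoidable.

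To our knowledge, no earlier policy has been proved live with a number of parents independent of both $p$ and the load. Zhao et al. [5] filter the tip pool using past cones and evaluate the filter by simulation. Stability with local views [6] and eventual confirmation [7], [8] are known in the absence of an adversary. Sparse Bullshark [9] uses verifiable sampling, with a number of parents proportional to the security parameter. Clownfish [10] gives most blocks a constant number of parents but gives leaders linearly many. Both solve the harder problem of consensus, for a fixed validator set of which more than two thirds are honest.

We borrow several ideas. Verifiable lotteries are used in [14], [15]. Random assignment of blocks to parallel chains appears in Prism [11] and OHIE [12], under an honest majority. Deadlines that differ by one delay between honest nodes go back to Dolev and Strong [13], and our backlog estimate follows the backward argument of Loynes [16]. The new ingredients are the score of Section VI-A and the chain property in Lemma 2.

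## II. Structure of the paper

Section III fixes terminology, and Section IV explains what a defence with fixed $k$ must overcome. Section V gives the model and the lower bound. Section VI defines the policy and proves the main result, Theorem 2. Section VII discusses limitations and open questions.

## III. The Tangle

The ledger is a DAG of *blocks* that starts from a *genesis* block. Every other block names some earlier blocks as its *parents*. A block $Y$ *approves* $X$ if a nonempty path of parent links leads from $Y$ to $X$. The *cone* of $Y$ consists of $Y$ and the blocks it approves.

Two distinct blocks are *incomparable* if neither approves the other, and a *chain* is a set with no incomparable pair. A *head* of a set $S$ is a member that no member of $S$ approves. The heads of the whole ledger are its *tips*.

An honest block is *confirmed within time $T$* if every honest block issued at least $T$ later approves it. This is a quantitative form, restricted to honest blocks, of the notion used in [7]. We do not consider conflicts between transactions.

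## IV. Tips Inflation attack

In the attack of [2], adversarial blocks approve no tips. Blocks arrive at rate $\lambda$ and honest references at rate at most $pk\lambda$. If $pk<1$, the total number of tips therefore diverges under every policy. A policy with small $k$ must abandon most adversarial blocks without abandoning any honest one. Two obstacles to this motivate our design.

First, a useless block need not look lazy. It can copy the parents of a fresh honest block, which adds a tip and removes none. We use random labels to give different tickets different duties.

Second, a duty can only concern blocks that arrived on time, and the adversary can deliver a block before a deadline to some nodes and after it to others. Nodes then disagree on whether the next block did its duty, and hence on whether the block after that had to approve it. The disagreement can spread until an honest block is rejected, and an honest minority cannot settle it by voting. We therefore replace acceptance and rejection by a numerical score.

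## V. Model

*Tickets* arrive as a Poisson process of rate $\lambda$ on $[0,\infty)$. Each has a timestamp, equal to its arrival time, and an independent label uniform on $[0,1)$. Independently, it is honest with probability $p\in(0,1]$ and adversarial otherwise.

Every block $X$ other than the genesis carries a ticket, whose timestamp we write $\tau(X)$. Parents must have strictly smaller timestamps. Anyone can verify the timestamp and label, but not whether the ticket is honest. This idealises the lotteries of [14], [15], and it is an assumption that [2] does not make.

Honest nodes have synchronised clocks, listen at all times, and hold the genesis from time $-h$. An honest ticket is used at its timestamp, by an honest node, for exactly one block. No node is assumed to obtain a second ticket. A block counts as *received* once its timestamp has passed and its whole cone is held. We assume:

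1. Every honest block $X$ is received by all honest nodes by time $\tau(X)+h$.
2. A block received by one honest node at time $t$ is received by all of them by time $t+h$.

Subject to these conditions, the adversary chooses all reception times. It knows the whole ticket process in advance. It may use each of its tickets for any finite number of blocks, with any parents, and release them at any time. Distinct blocks with the same ticket are called *twins*.

A *$k$-parent policy* selects at most $k$ parents from the issuer's ticket, its history of receptions and possibly private randomness. One parent cannot suffice. With a silent adversary and all delays equal to $h$, the ledger is then a tree, and no block approves two blocks issued less than $h$ apart. For larger $k$ there is the following limit.

**Theorem 1.** *Let $k\ge2$ and $p\lambda h\ge2$, and fix a $k$-parent policy and $t,T\ge 0$. Suppose that, against every adversary, the expected number of honest blocks issued in $[t,t+h)$ and confirmed within time $T$ is at least $p\lambda h/2$. Then*

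$$T\ \ge\ h\max\Big\{\log_k\frac{p\lambda h}{4}-3,\ \ \frac1{4pk}-1\Big\}.$$

*Proof.* Let all issuers be distinct and all delays be exactly $h$. Put $I=[t,t+h)$, and let $Y$ be the first honest block in $[t+h+T,\,t+2h+T)$. It fails to exist with probability $e^{-p\lambda h}<1/4$, independently of the tickets in $I$. Hence $Y$ approves, in expectation, at least $p\lambda h/4$ honest blocks of $I$, where we count zero if $Y$ does not exist.

Suppose first that the adversary is silent. Every parent is at least $h$ older than its child, so paths from $Y$ into $I$ have length at most $T/h+2$. Thus $Y$ approves at most $k^{T/h+3}$ blocks of $I$, which gives the first bound.

Suppose next that the adversary imitates honest issuers during $I$ and is silent otherwise. Blocks of $I$ do not approve each other. So each one approved by $Y$ is a parent of an honest block issued in $[t+h,t+2h+T)$. The expected number of such parents is at most $kp\lambda(T+h)$.

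The execution does not depend on which tickets of $I$ are honest, so given the execution each of them is honest with probability $p$. Therefore $kp^2\lambda(T+h)\ge p\lambda h/4$, which is the second bound. ∎

## VI. Control algorithm

Fix $k\in\{2,3\}$ and put $j=k-1$. Define

$$\mu=\lceil 16/p\rceil,\qquad m=3\mu,\qquad \Theta=\begin{cases}3^{m+3}&k=2,\\ (3m)^6&k=3,\end{cases}$$

$$g=2\Theta h,\qquad M=\lceil625\mu^3\lambda g\rceil,\qquad D=\mu M/\lambda .$$

Then

$$625\mu^4g\le D\le625\mu^4g+\mu/\lambda. \tag{1}$$

A ticket with label $\xi$ belongs to *lane* $1+\lfloor M\xi\rfloor$. *Period* $c\ge0$ is the interval $[cD,(c+1)D)$. The *cell* $(a,c)$ consists of the tickets, and their blocks, in lane $a$ and period $c$. The tickets of different cells are independent, and each cell has a Poisson number of them with mean $\mu$.

The lanes form a binary tree with root $1$. The *input cells* of a block in $(a,c)$ are the cells $(a',c')$ with $a'\in\{a,2a,2a+1\}$, $a'\le M$ and $c'<c$.

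Each block spends up to $j$ parents inside its own cell, and this duty is enforced. We will show that, in most cells, all blocks that might be honest then form a chain. One reference collects such a cell, while a cell contains on average $p\mu\ge16$ honest blocks with a reference to spare. These spare references pass the cells up the tree and distribute the result from the root.

### A. The feedback signal

Let $\rho_i(X)$ be the time from $\tau(X)$ until node $i$ receives $X$, divided by $h$ and rounded up. It is infinite if $X$ is never received. Set

$$\ell_i(X)=\min\Big\{\Theta,\ \max\big\{\rho_i(X),\ \max_{X'\text{ twin of }X}\big(2\Theta-\rho_i(X')\big)\big\}\Big\},$$

omitting the inner maximum if $X$ has no twin.

The *predecessors* of $Y$ are the blocks of its cell with timestamp at most $\tau(Y)-g$. We define the *score* $e_i$ by induction on timestamps. For an integer $v\ge0$, call $Y$ *$v$-justified* at node $i$ if, for every integer $z$ with $0\le z<\Theta-2v$, at least one of the following holds.

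- **(J1)** $Y$ approves every predecessor of score at most $z$.
- **(J2)** $Y$ approves $j$ pairwise incomparable predecessors of score at most $z+2v$, none of which is approved by a predecessor of score at most $z$.

Let $v_i(Y)$ be the least such $v$, and put

$$e_i(Y)=\max\{\ell_i(Y),v_i(Y)\}\in\{0,\dots,\Theta\}.$$

Node $i$ can compute $e_i(Y)$ at time $\tau(Y)+g$, and a block it has not received by then has score $\Theta$. A block is *eligible* if its score is at most $3$ at some honest node. These are the blocks treated as possibly honest.

### B. Selection of parents

Consider an issuer $i$ in period $c$. For a set $\Gamma$ of blocks, let $d_i^z(\Gamma)$ be the largest $n\in\{0,\dots,\max(c-1,0)\}$ such that $\Gamma$ contains every block with $e_i\le z$ from periods $0,\dots,n-1$, in all lanes. The scores involved are already known, because $D\ge g$. For a block $P$, write $d_i^z(P)$ for the value on its cone.

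> **Algorithm 1: parents of an honest block $Y$ issued by node $i$ in period $c$**
>
> **Step 1.** List the predecessors of score below $\Theta$ as $X_1,\dots,X_r$, in nondecreasing order of score. Start with no marks. For $u=1,\dots,r$:
> - if $X_u$ approves some marked blocks, unmark those and mark $X_u$;
> - mark further heads of $\{X_1,\dots,X_u\}$ until $j$ heads, or all heads, are marked.
>
> Take the blocks marked at the end as parents. Let $\Gamma(Y)$ be the union of their cones.
>
> **Step 2.** Let $n^*$ be the maximum of $d_i^3(P)$ over the blocks $P$ received by time $cD-h$. If $d_i^1(\Gamma(Y))<n^*$, add as a parent a received block that maximises $d_i^2$, and stop. We say that $Y$ *anchors*.
>
> **Step 3.** Otherwise, consider only blocks with timestamp at most $\tau(Y)-g$. Call an input cell *open* if it has a block of score at most $4$ outside $\Gamma(Y)$. If there are open cells, choose one of the latest period. Add as a parent its latest block of score at most $5$ outside $\Gamma(Y)$. We say that $Y$ *imports* this block.
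>
> Ties are broken by any fixed rule. If no parent was selected, use the genesis.

The policy is deterministic and uses at most $j+1=k$ parents. Blocks carry no votes, scores or descriptions of the issuer's view.

### C. Stability and liveness of the policy

**Theorem 2.** *In the model of Section V, let $p\in(0,1]$ and $k\in\{2,3\}$, and let honest nodes follow Algorithm 1. There are constants*

$$C_2(p)=e^{O(1/p)},\qquad C_3(p)=O(p^{-12})$$

*such that the following hold for all $\lambda,h>0$, every adversary and every $t\ge0$.*

*(i) The expected number of eligible blocks with timestamp at most $t$ that are approved by no honest block issued by time $t$ is at most $C_k(p)(1+\lambda h)$. All honest blocks are eligible.*

*(ii) Let $x\ge0$ and*

$$T=C_k(p)\,(h+1/\lambda)\,\big(\log(2+\lambda h)+x\big).$$

*With probability at least $1-e^{-x}$, every honest block issued by time $t$ is approved by every honest block issued from time $t+T$ on. The exceptional event depends only on the tickets.*

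In particular, almost surely each honest block is approved by all but finitely many honest blocks. The proof uses five lemmas. The first shows that the recursion defining the scores does not amplify disagreement.

**Lemma 1.** *Let $i,i'$ be honest nodes.*

*(a) Every block satisfies $|e_i(X)-e_{i'}(X)|\le1$.*

*(b) Each ticket has at most one block with $e_i<\Theta$.*

*(c) Every honest block has $e_i\le1$.*

*Proof.* (a) By assumption 2, $\rho_i$ and $\rho_{i'}$ are both infinite or differ by at most one. Hence $|\ell_i-\ell_{i'}|\le1$.

Assume (a) for the predecessors of $Y$, and let $Y$ be $v$-justified at $i$. Given $0\le z<\Theta-2(v+1)$, apply the definition at $i$ with threshold $z+1$. Every predecessor with $e_{i'}\le z$ has $e_i\le z+1$. Every predecessor with $e_i\le z+1+2v$ has $e_{i'}\le z+2(v+1)$. So whichever of (J1) and (J2) holds at $i$ also holds at $i'$, with threshold $z$ and parameter $v+1$. Thus $v_{i'}(Y)\le v_i(Y)+1$, and (a) follows by symmetry and induction.

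(b) If $e_i(X')<\Theta$ then $\rho_i(X')<\Theta$, so every twin of $X'$ has $\ell_i=\Theta$.

(c) Consider Step 1 for an honest block $Y$, and write $S_u=\{X_1,\dots,X_u\}$. If $X_u$ approves a head of $S_{u-1}$, then by transitivity $X_u$ is a head of $S_u$. By induction, the blocks marked after iteration $u$ are either $j$ heads of $S_u$ or all of them. A mark is removed only when an approving block is marked, so every block ever marked lies in $\Gamma(Y)$.

For $z<\Theta$, the predecessors of score at most $z$ at the issuer form one of the sets $S_u$, possibly empty. If all its heads were marked, (J1) holds. Otherwise (J2) holds with $v=0$. So $Y$ is $0$-justified at its issuer, and $v_i(Y)\le1$ by the proof of (a). Finally, $\ell_i(Y)\le1$ by assumption 1, since $Y$ has no twin. ∎

Call a cell *clean* if it has at most $m$ tickets, and their timestamps are at least $g$ apart and at least $g$ after the start of the period. This property depends only on the tickets.

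**Lemma 2.** *In a clean cell, the blocks of score at most $5$ at any given honest node form a chain.*

*Proof.* Fix the node and discard the blocks of score $\Theta$. By Lemma 1(b), at most $m$ blocks remain. Among them, the predecessors of a block are exactly the earlier blocks. Each $Y$ is $v$-justified for some $v\le e(Y)$.

*Case $k=2$.* One of the $m+1$ intervals $(5\cdot3^u,5\cdot3^{u+1}]$, $0\le u\le m$, contains no score. Write it as $(z,3z]$, and note that $3z<\Theta$. We show by induction on time that the blocks of score at most $z$ form a chain.

Let $e(Y)\le z$, and use the threshold $z$. Under (J1) there is nothing to prove. Under (J2), $Y$ approves a predecessor of score at most $3z$, hence at most $z$, that no predecessor of score at most $z$ approves. This is the head of the existing chain, so $Y$ extends the chain. Since $z\ge5$, this case is proved.

*Case $k=3$.* We show that one incomparable pair of small score requires geometrically many blocks at larger scores.

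Call $Y$ *full* if it approves every earlier block of score at most $5e(Y)$, and *partial* otherwise. Let $S(z)$ be the number of partial blocks of score at most $z$. Fix an integer $b\ge1$ with $5b<\Theta$. Call a block *low*, *middle* or *high* if its score lies in $[0,b]$, $(b,3b]$ or $(3b,5b]$ respectively. By definition:

**(F)** A full middle or high block approves all earlier low, middle and high blocks.

Call a low block *bad* if it fails to approve some earlier low block. We claim that

$$\#\{\text{bad blocks}\}\le2\big(S(5b)-S(b)\big). \tag{2}$$

Go through the low and middle blocks in time order, maintaining a list $O$. A low block or a full middle block deletes from $O$ the blocks that it approves. A partial middle block deletes nothing. In every case the current block then joins $O$.

After the first block $|O|=1$, and $|O|\ge1$ from then on. At later steps a full middle block does not increase $|O|$, by (F), and a partial middle block increases it by one.

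Now let $Y$ be a low block at a later step. Use its justification with $z=3b$, which is allowed because $5b<\Theta$. Under (J1), $Y$ is not bad and deletes the whole list.

Otherwise $Y$ approves two incomparable blocks $Z,Z'$ of score at most $5b$, neither approved by a low or middle block earlier than $Y$. Fix such a pair, and call $Y$ *exceptional* if one of the two is partial and high. Each partial high block accounts for at most one exceptional $Y$, because it is afterwards approved by the low block $Y$.

Suppose $Y$ is not exceptional. Then each of $Z,Z'$ either lies in $O$ or is full and high. By (F), they are not both full and high. So we may assume $Z\in O$, and $Y$ deletes at least one block.

Suppose in addition that $Y$ is bad. We show that it deletes at least two. This is clear if $Z'\in O$, so let $Z'$ be full and high. At threshold $z=b$, (J1) fails. Hence $Y$ approves two distinct low or middle blocks, neither approved by a low block earlier than $Y$. If both lie in $O$, we are done.

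Otherwise one of them, say $U$, was deleted by a full middle block. Let $R$ be the last full middle block before $Y$. By (F), $R$ approves $U$. So no low block before $Y$ approves $R$, and therefore $R\in O$. Since $R$ does not approve $Z'$, (F) shows that $Z'$ is later than $R$, and then that $Z'$ approves $R$. It follows that $Y$ approves $R$. Also $R\ne Z$, because $Z'$ does not approve $Z$. So $Y$ deletes both $R$ and $Z$.

Let $B$ and $E$ be the numbers of bad and exceptional blocks. An exceptional block increases $|O|$ by at most one. The other low blocks do not increase it, and at least $B-E$ of them decrease it. Summing the changes gives

$$0\le S(3b)-S(b)+E-(B-E).$$

Since $E\le S(5b)-S(3b)$, this proves (2).

Put $s_u=S(5^u)$. A partial block of score at most $5^{u-1}$ is bad for $b=5^u$. Hence (2) gives

$$s_{u+1}\ge s_u+\tfrac12s_{u-1}\qquad(u\ge1,\ 5^{u+1}<\Theta).$$

If the lemma fails, there is a bad block for $b=5$, so $s_3\ge s_2\ge1$ by (2). As $(4/3)^2\le4/3+1/2$, induction gives $s_u\ge(4/3)^{u-3}$ whenever $u\ge2$ and $5^u<\Theta$.

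Take $u=4+\lfloor\log_{4/3}m\rfloor$. Since $\log_{4/3}5<6$, we have $5^u\le625m^6<\Theta$. Then $s_u>m$, a contradiction. ∎

**Lemma 3.**

*(a) If $Y'$ and $Y$ are honest blocks of one clean cell and $Y'$ is earlier, then $Y'\in\Gamma(Y)$.*

*(b) At most one honest block of a clean cell anchors.*

*(c) Every honest block approves all honest blocks of periods before its value of $n^*$.*

*Proof.* (a) At the issuer of $Y$, the predecessors of score at most $1$ include $Y'$, and they form a chain by Lemma 2. The head of this chain is marked during Step 1, so it lies in $\Gamma(Y)$.

(b) Suppose $Y'$, issued by $i'$, anchors to $Q$. Let $Y$ be a later honest block of the cell, issued by $i$, and let $P$ attain its value of $n^*$. Node $i'$ received $P$ by time $cD$. By (a), Lemma 1(a) and the choice of $Q$,

$$d_i^1(\Gamma(Y))\ge d_i^1(Q)\ge d_{i'}^2(Q)\ge d_{i'}^2(P)\ge d_i^3(P)=n^*.$$

So $Y$ does not anchor.

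(c) If $Y$ does not anchor, then $d_i^1(\Gamma(Y))\ge n^*$. If it anchors to $Q$, and $P$ attains $n^*$, then $d_i^2(Q)\ge d_i^2(P)\ge d_i^3(P)=n^*$. In both cases Lemma 1(c) applies. ∎

Call an honest block a *worker* if its cell is clean and it does not anchor. For a worker, the timestamp restriction in Step 3 excludes no block of an input cell.

For any cell, let $H$ be its number of honest tickets. Let $\delta=0$ if the cell is clean, and otherwise let $\delta$ be its total number of tickets. By Lemma 3(b), every cell has at least $H-1-\delta$ workers.

**Lemma 4.** *The workers of a given lane import from a given cell $J$ at most $1+\delta(J)$ times in total.*

*Proof.* Let $Y'$ and a later block $Y$ be two such workers. We first show that $Y'\in\Gamma(Y)$. If they share a cell, this is Lemma 3(a). Otherwise the cell of $Y'$ is an input cell of $Y$ with a later period than $J$. It is therefore not open for $Y$, and $Y'$, which has score at most $1$, lies in $\Gamma(Y)$.

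Consequently the imported blocks are distinct. At any fixed honest node they have score at most $6<\Theta$, so their tickets are distinct too. This settles the case where $J$ is not clean.

If $J$ is clean, Lemma 2 shows that $Y'$ approves every block of $J$ with score at most $5$ at its issuer. These include all blocks of $J$ with score at most $4$ at the issuer of $Y$. Then $J$ is not open for $Y$, so there is no second import. ∎

Call an honest block *complete* if it approves every eligible block of its input cells.

**Lemma 5.** *For every lane $a$ and integers $c,d\ge0$ there is an event $E_a(c,d)$, determined by the tickets of lanes $a$, $2a$ and $2a+1$, with*

$$\mathbb P\big(E_a(c,d)\big)\le\frac{36}{p}\,e^{-pd/16}. \tag{3}$$

*Outside this event, whatever the adversary does, lane $a$ has a complete block in one of the periods $c+1,\dots,c+d$.*

*Proof.* For $d=0$ take the whole probability space. Let $d\ge1$, and suppose there is no such complete block. Let $c^*$ be the last period up to $c$ in which lane $a$ has a complete block $U$, or $c^*=0$ if there is none. Put $r=c+d-c^*\ge d$.

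Take a worker $Y$ of lane $a$ in periods $c^*+1,\dots,c^*+r$. Suppose it had no open cell of period $c^*$ or later. Eligible blocks have score at most $4$ at every honest node, so $\Gamma(Y)$ would contain all eligible blocks of those input cells. If $U$ exists it is one of them, and it approves the eligible blocks of all earlier input cells. If $U$ does not exist, there are no earlier input cells. So $Y$ would be complete, which is excluded.

Each of these workers therefore imports from one of at most $3r$ cells, those of its input lanes in periods $c^*,\dots,c^*+r-1$. Comparing the number of workers with Lemma 4 gives

$$\sum H\le4r+2\sum\delta. \tag{4}$$

The first sum is over the $r$ cells of lane $a$ in periods $c^*+1,\dots,c^*+r$. The second is over these cells together with the input cells just described, at most $4r$ cells in all.

For fixed $r$, with $c^*=c+d-r$, inequality (4) concerns only the tickets. Let $E_a(c,d)$ be the event that it holds for some $r\in\{d,\dots,c+d\}$.

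Let $\eta$ be the probability that a cell is not clean, and let $n$ be its number of tickets. Then $\mathbb P(n>3\mu)\le e^{(e-4)\mu}\le e^{-16/p}\le p^2/80000$. The expected number of pairs of tickets closer than $g$, plus that of tickets within $g$ of the start of the period, is at most $(\mu^2+\mu)g/D$. By (1), this is at most $2/(625\mu^2)\le p^2/80000$. Hence $\sqrt\eta\le p/200$.

Since $\mu\ge16$, we have $\mathbb E e^{2n/\mu}=\exp(\mu(e^{2/\mu}-1))<9$. The Cauchy–Schwarz inequality then gives

$$\mathbb E e^{\delta/\mu}\le1+3\sqrt\eta\le e^{3p/200}.$$

As $p\mu\ge16$, inequality (4) forces $\sum H\le p\mu r/2$ or $\sum\delta\ge p\mu r/8$. The first sum is Poisson with mean $p\mu r$, so the first event has probability at most $e^{-p\mu r/8}\le e^{-2r}$. By Markov's inequality and the independence of cells, the second has probability at most $e^{-pr/8+12pr/200}\le e^{-pr/16}$. Summing $2e^{-pr/16}$ over $r\ge d$ gives (3). ∎

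*Proof of Theorem 2.* (i) Honest blocks are eligible by Lemma 1(c). By Lemma 1(a) and (b), each ticket has at most one eligible block.

Let $t$ lie in period $c$. Periods $c-1$ and $c$ contribute at most $2\mu M$ in expectation. For $d\ge1$, the cell $(a,c-1-d)$ contributes only on the event $E_a(c-1-d,d)$. Its number of tickets has second moment at most $(2\mu)^2$. By Cauchy–Schwarz and (3), the total expectation is at most

$$2\mu M+2\mu M\sum_{d\ge1}\frac6{\sqrt p}\,e^{-pd/32}\le386\,p^{-3/2}\mu M=O(\mu^{11/2}\Theta)\,(1+\lambda h). \tag{5}$$

(ii) Let $t$ lie in period $c_0$, and put

$$L=\lfloor\log_2M\rfloor+1,\qquad N=\Big\lceil\frac{64}p\Big(L\ln\frac{780}{p^2}+x\Big)\Big\rceil .$$

Fix a lane $a$, and let $a=a_1,a_2,\dots,a_l=1$ be its path to the root, so $l\le L$. Let $c_u$ be the first period after $c_{u-1}$ in which lane $a_u$ has a complete block $U_u$, with $c_u=\infty$ if there is none.

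Suppose $c_l\ge c_0+l+N$. Truncate the waiting times $c_u-c_{u-1}-1$ at the point where their sum reaches $N$, and replace the later ones by zero. By Lemma 5, we obtain integers $w_1,\dots,w_l\ge0$ with sum $N$ such that all the events

$$E_{a_u}\Big(c_0+\sum_{u'<u}(w_{u'}+1),\ w_u\Big),\qquad u=1,\dots,l, \tag{6}$$

occur.

Fix the sequence $w$. The events in (6) with odd $u$ depend on disjoint sets of lanes, so they are independent, and the same holds for even $u$. The probability that all of them occur is at most the geometric mean of the two resulting products. By (3), this is at most $(6/\sqrt p)^Le^{-pN/32}$.

The number of sequences $w$ is the coefficient of $y^N$ in $(1-y)^{-l}$. Evaluating at $y=e^{-p/64}$ bounds it by $(65/p)^Le^{pN/64}$. There are fewer than $2^L$ lanes. So the probability that (6) holds for some lane and some $w$ is at most

$$(780/p^2)^L\,e^{-pN/64}\le e^{-x}.$$

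This exceptional event depends only on the tickets. Assume it does not occur.

Let $c^\dagger$ be the largest value of $c_l$ over all lanes, so $c_0<c^\dagger\le c_0+L+N-1$. Let $P$ be a complete block of lane $1$ in period $c^\dagger$. It approves the eligible blocks of lane $1$ in periods up to $c_0$.

For any other lane $a$, the block $U_1$ approves the eligible blocks of lane $a$ in those periods. Honest blocks are eligible, so $U_{u+1}$ approves $U_u$, and $P$ approves $U_{l-1}$. Thus $P$ approves every eligible block of periods $0,\dots,c_0$, in all lanes.

Let $Y$ be an honest block of a period $c\ge c^\dagger+2$. Its issuer received $P$ by time $(c^\dagger+1)D+h\le cD-h$, so its value of $n^*$ is at least $c_0+1$. By Lemma 3(c), $Y$ approves every honest block issued by time $t$.

This covers all honest blocks issued from time $t+(L+N+1)D$ on. By (1) and the bound $L=O(\log(2+\lambda h)+\log(\mu\Theta))$,

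$$(L+N+1)D=O\big(\mu^5\,\Theta\,\log\mu\,\log(\mu\Theta)\big)\,(h+1/\lambda)\big(\log(2+\lambda h)+x\big). \tag{7}$$

The implied constants in (5) and (7) are absolute. Since $\mu=O(1/p)$, substituting $\Theta=e^{O(\mu)}$ for $k=2$ and $\Theta=O(\mu^6)$ for $k=3$ gives the stated constants. ∎

*Remark.* The true honest fraction enters the proof only through the lower tail of $\sum H$ in Lemma 5. Theorem 2 therefore holds unchanged if tickets are honest with any probability at least $p$.

## VII. Conclusions and Future Lines of Research

In a synchronous ledger with a verifiable lottery, liveness does not require $pk>1$. Two parents, the least possible number, confirm every honest block against any adversarial share below one. For fixed $p$, they do so in a time of optimal order at high load. The total number of tips may still diverge, as it must when $pk<1$, but the eligible ones stay bounded in expectation.

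The constants are far too large for deployment, and we have not tried to optimise them or the cost of computing cones. The model assumes that the network delivers all blocks, including twins, within the delay bound. The result concerns inclusion only, and conflicting transactions need a separate mechanism.

Three questions remain open. We do not know whether two parents allow a constant polynomial in $1/p$. Theorem 1 leaves room for a confirmation time of order $h(\log\lambda h+1/p)$, whereas our bound multiplies the two effects. Finally, the controller of [2] needs no prior bound on $p$, and it would be valuable to obtain the same property here by adjusting the number of lanes through feedback.

## References

[1] S. Popov, "The Tangle," white paper, 2015.

[2] P. Ferraro, A. Penzkofer, C. King and R. Shorten, "Feedback control for distributed ledgers: An attack mitigation policy for DAG-based DLTs," arXiv:2204.11691, 2022.

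[3] D. Camargo, A. Penzkofer, S. Müller and W. Sanders, "Mitigation of liveness attacks in DAG-based ledgers," arXiv:2305.01207, 2023.

[4] S. Müller, A. Penzkofer, N. Polyanskii, J. Theis, W. Sanders and H. Moog, "Tangle 2.0 leaderless Nakamoto consensus on the heaviest DAG," arXiv:2205.02177, 2022.

[5] L. Zhao, A. Cullen, S. Müller, O. Saa and R. Shorten, "An attack resilient policy on the tip pool for DAG-based distributed ledgers," arXiv:2304.06369, 2023.

[6] S. Müller, I. Amigo, A. Reiffers-Masson and S. Ruano-Rincón, "Stability of local tip pool sizes," arXiv:2302.01625, 2023.

[7] P. S. Dey and A. Gopalan, "On an asymptotic criterion for blockchain design: The asynchronous composition model," arXiv:2202.05080, 2022.

[8] J. Feng, C. King and K. R. Duffy, "Almost sure one-endedness of a random graph model of distributed ledgers," arXiv:2309.07774, 2023.

[9] M. Anoprenko, A. Tonkikh, A. Spiegelman, P. Kuznetsov, A. Zinovyev and K. Shprenger, "DAGs for the masses," arXiv:2506.13998, 2025.

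[10] F. Wang, J. Yu, Z. Cai and Z. Fang, "Clownfish: Scaling DAG-based BFT consensus via sparse edges," arXiv:2606.04687, 2026.

[11] V. Bagaria, S. Kannan, D. Tse, G. Fanti and P. Viswanath, "Deconstructing the blockchain to approach physical limits," arXiv:1810.08092, 2018.

[12] H. Yu, I. Nikolić, R. Hou and P. Saxena, "OHIE: Blockchain scaling made simple," in *IEEE Symposium on Security and Privacy*, 2020.

[13] D. Dolev and H. R. Strong, "Authenticated algorithms for Byzantine agreement," *SIAM Journal on Computing*, vol. 12, no. 4, 1983.

[14] Y. Gilad, R. Hemo, S. Micali, G. Vlachos and N. Zeldovich, "Algorand: Scaling Byzantine agreements for cryptocurrencies," in *ACM Symposium on Operating Systems Principles*, 2017.

[15] B. David, P. Gaži, A. Kiayias and A. Russell, "Ouroboros Praos: An adaptively-secure, semi-synchronous proof-of-stake blockchain," in *EUROCRYPT*, 2018.

[16] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proceedings of the Cambridge Philosophical Society*, vol. 58, 1962.
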